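\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}

\title{Exact least-favourable laws for Gaussian covariance rank tests\\
with unknown residual variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

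\begin{abstract}
We consider the hypothesis that a Gaussian covariance matrix is an unknown
multiple of the identity plus a positive-semidefinite matrix of rank at most
$r$. If the multiple is known, interlacing bounds the residual sample
eigenvalues by those of pure noise. If it is unknown, the usual statistics
are scale invariant and interlacing does not order them.

For every sample size $n$, dimension $q$ and $r<\min(n,q)$, we prove that the
ratios of consecutive nonzero residual eigenvalues are jointly stochastically
smaller than those of a white Wishart matrix of dimension $q-r$ with $n-r$
degrees of freedom. The bound holds conditionally on the $r$ leading
eigenvalues and the trace, requires no lower bound on the signal, and is
attained in the limit of $r$ infinitely strong components. It gives the exact
finite-sample size of every test that rejects for large values of a
continuous nondecreasing function of these ratios. Examples are the
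Bartlett--Lawley test for the number of principal components, John's test,
and the test comparing the largest residual root with the residual trace. An
independent chi-square estimate of the variance may be included. This covers
likelihood-ratio rank tests in independent, identically distributed Gaussian
covariance-component models whose residual covariance is known up to scale.

The proof combines a Schur-concavity property of spherical integrals with a
correlation inequality for normalised Wishart eigenvalues.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A bounded-rank hypothesis leaves the sizes of the nonzero eigenvalues
unspecified. Critical values are usually derived as though these eigenvalues
were large and the rank were maximal. When some of them are small or zero,
the null law changes \citep{Drton2009}, and a test calibrated in this way can
overreject \citep{ChenFang2019}. The usual calibration is justified only if
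the strong-signal law is least favourable.

\citet{Concordet2026} studies this question for positive-semidefinite rank
constraints. In the limiting Gaussian experiment he proves that the law on
the top rank stratum dominates all lower strata and all local rank
transitions, provided that the reduced covariance is isotropic or the corank
is one. The isotropic proof uses eigenvalue interlacing. His first worked
example shows that a single unknown residual variance already destroys
isotropy. Thus, in corank at least two, those results leave open the most
elementary model with a covariance nuisance parameter.

We settle the question for that model at every sample size. Given $n$
independent observations from $\mathcal N_q(0,\tau I_q+\Sigma)$, with
$\tau>0$ unknown, consider
\begin{equation}
H_0:\ \Sigma\succeq0,\quad\rank(\Sigma)\le r,
\qquad
H_1:\ \Sigma\succeq0.
\label{eq:hypotheses}
\end{equation}
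An independent error sum of squares for $\tau$ may also be available. Without
it, \eqref{eq:hypotheses} is the classical problem of testing that the $q-r$
smallest population eigenvalues are equal.

Let $\ell_1>\ell_2>\cdots$ be the nonzero eigenvalues of the sum-of-squares
matrix. Under $H_0$, interlacing gives $\ell_{r+j}\le\tau\omega_j$, where the
$\omega_j$ are the eigenvalues of a white Wishart matrix of dimension $q-r$
with $n-r$ degrees of freedom. Bounds of this kind appear in
\citet{Schott1984} and \citet{Johnstone2001}. They do not control a statistic
such as $\ell_{r+1}/\sum_{j>r}\ell_j$, because both its numerator and its
denominator are reduced.

For unknown $\tau$, the standard calibrations are approximations.
\citet{Bartlett1954}, \citet{Lawley1956} and \citet{Anderson1963} let
$n\to\infty$ with separated signal eigenvalues, and \citet{James1969}
approximates the conditional law given the leading sample roots. Closest to
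our result, \citet{SheenaTakemura2007} obtain the reduced white Wishart law
for fixed $n$ as the signal eigenvalues diverge, and propose it as an
approximation. \citet{KritchmanNadler2008} use random-matrix approximations
with a corrected variance estimate. For the related problem of a low-rank
mean, \citet{ChoiTaylorTibshirani2017} construct conditional tests with known
variance and otherwise substitute an estimate. We know of no earlier proof
that the reduced white Wishart law bounds the finite-sample null law of the
Bartlett--Lawley statistic.

Our main result strengthens interlacing. For all $n$, $q$ and
$r<k=\min(n,q)$, and at every null parameter, the two spectra can be coupled
so that
\begin{equation}
\frac{\ell_{r+1}}{\omega_1}\le\frac{\ell_{r+2}}{\omega_2}\le\cdots
\le\frac{\ell_k}{\omega_{k-r}}\le\tau .
\label{eq:coupling}
\end{equation}
Thus larger residual eigenvalues are reduced proportionally more, and every
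step of the logarithmic scree plot is flatter than under the reference law.
The comparison of ratios also holds conditionally on $\ell_1,\ldots,\ell_r$
and the trace. One parameter-free law is therefore exactly least favourable
for all continuous nondecreasing functions of the ratios, including the
likelihood ratio.

The proof has two parts. We first show that the conditional density of the
residual spectrum, relative to the reference law, is decreasing and
Schur-concave. This density is the product of a repulsion factor and a
spherical integral, which act in opposite directions. A change of variables
reduces their comparison to an inequality on the circle.

We then prove that, under the reference law, Schur-convex functions of the
normalised spectrum are nonnegatively correlated with nondecreasing functions
of the ratios. The correlation inequalities of \citet{DykstraHewett1978} and
\citet{PerlmanOlkin1980} concern functions increasing in each root, and so do
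not apply to scale-invariant statistics. We use the semigroup method for
correlation inequalities \citep{HerbstPitt1991}, together with a preservation
property of multinomial sampling due to \citet{Rinott1973}.

Section~\ref{sec:framework} fixes the notation.
Sections~\ref{sec:conditional} and~\ref{sec:correlation} contain the two
parts of the proof, and Section~\ref{sec:dominance} combines them.
Section~\ref{sec:applications} treats likelihood-ratio tests and rank
selection, and Section~\ref{sec:discussion} describes the limits of the
results.

\section{Framework and notation}
\label{sec:framework}

\subsection{Statistical experiment}

We observe an $n\times q$ matrix $X$ with independent
$\mathcal N_q(0,\tau I_q+\Sigma)$ rows, where $\tau>0$ and $\Sigma\succeq0$,
and an independent variable $S_0\sim\tau\chi^2_d$. The case $d=0$, in which
$S_0=0$, is principal component analysis. An unknown mean is handled as usual
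by centring and replacing $n$ by $n-1$.

This is the canonical form of $n$ independent observations from the
covariance-component model
\begin{equation}
\mathcal N_m(0,\ \tau R_0+L\Sigma L^\top),
\label{eq:component-model}
\end{equation}
where $R_0\succ0$ and $L\in\R^{m\times q}$ are known and $L$ has rank $q$.
Indeed, multiply the observations by $R_0^{-1/2}$ and rotate the range of
$R_0^{-1/2}L$ onto the first $q$ coordinates. This replaces $\Sigma$ by a
congruent matrix, and the other coordinates supply $S_0$ with $d=n(m-q)$. The
residual-variance example of \citet{Concordet2026} has $m=3$, $q=2$ and
$r=0$.

Put $k=\min(n,q)$, and let $\ell_1>\cdots>\ell_k>0$ be the nonzero
eigenvalues of $X^\top X$, with $\ell_j=0$ for $j>k$. Fix $0\le r<k$ and set
$p=k-r$. The residual total and the normalised residual vector are
\begin{equation}
T=S_0+\sum_{j>r}\ell_j,
\qquad
w=T^{-1}(\ell_{r+1},\ldots,\ell_k,S_0).
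\label{eq:w}
\end{equation}
The last coordinate is omitted when $d=0$. Thus $w$ has length $\bar p=p$ if
$d=0$ and $\bar p=p+1$ if $d>0$. If $\bar p=1$, then $w$ is constant and all
comparisons involving it are trivial.

\subsection{Two orders on the residual spectrum}

Let $\Delta$ be the probability simplex in $\R^{\bar p}$. Let
$\Delta^\downarrow$ consist of its points with positive coordinates and
$w_1>\cdots>w_p$; no ordering is imposed on $w_{p+1}$. We use two coordinate
systems on $\Delta^\downarrow$:
\[
s_j=w_1+\cdots+w_j,
\qquad
\gamma_j=\log(w_j/w_{j+1}),
\qquad 1\le j<\bar p.
\]
The vector $\gamma$ ranges over $(0,\infty)^{p-1}\times\R^{\bar p-p}$.
Writing $\partial_i$ for differentiation in the $i$th Cartesian coordinate,
we have
\begin{equation}
\frac{\partial}{\partial s_j}=\partial_j-\partial_{j+1},
\qquad
\frac{\partial w_i}{\partial\gamma_j}=w_i(\mathbf 1_{\{i\le j\}}-s_j),
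\qquad
\frac{\partial s_l}{\partial\gamma_j}
=\Gamma_{jl}:=s_{\min(j,l)}-s_js_l.
\label{eq:coordinates}
\end{equation}
The matrix $\Gamma$ has nonnegative entries. It is the covariance matrix of
the partial sums of one multinomial trial with probabilities $w$.

A Borel function on $\Delta^\downarrow$ is \emph{ratio-increasing} if it is
nondecreasing in each $\gamma_j$. Let $\cM$ be the convex cone of continuous
functions $\phi$ on $\Delta$ that are symmetric in the first $p$ coordinates
and satisfy $\phi(w)\le\phi(w')$ whenever $w,w'$ lie in the closure of
$\Delta^\downarrow$ and $s_j(w)\le s_j(w')$ for all $j$. Since
$\Delta^\downarrow$ is convex, a smooth function with this symmetry belongs
to $\cM$ exactly when all $\partial\phi/\partial s_j$ are nonnegative on
$\Delta^\downarrow$. By \eqref{eq:coordinates}, every member of $\cM$ is
ratio-increasing.

We use two standard facts from \citet[Chapter~3]{MarshallOlkinArnold2011}. A
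smooth symmetric function $g$ on a cube is Schur-convex exactly when
$(x_1-x_2)(\partial_1-\partial_2)g\ge0$. A nondecreasing Schur-convex
function preserves weak majorisation. In particular, if $g$ is continuous,
nondecreasing and Schur-convex on $[0,\infty)^p$, then
\begin{equation}
\bigl(w\mapsto g(tw_1,\ldots,tw_p)\bigr)\in\cM
\qquad\text{for every }t>0.
\label{eq:Schur-to-M}
\end{equation}

\subsection{The reference law}

Let $\omega_1>\cdots>\omega_p$ be the squared singular values of an
$(n-r)\times(q-r)$ matrix with independent standard normal entries. Their
density is proportional to
\begin{equation}
\prod_{i\le p}x_i^{a-1}e^{-x_i/2}\prod_{i<j\le p}(x_i-x_j),
\qquad a=\frac{|n-q|+1}{2};
\label{eq:white-density}
\end{equation}
see \citet[Section~3.2]{Muirhead1982}. The exponent $a$ does not depend on
$r$. If $d>0$, append an independent $\omega_{p+1}\sim\chi^2_d$. We denote by
$\pi_r$ the law of $\omega/\sum_i\omega_i$. By homogeneity, this vector is
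independent of $\sum_i\omega_i$, and its density on $\Delta^\downarrow$ is
proportional to
\begin{equation}
\prod_{i\le\bar p}w_i^{a_i-1}\prod_{i<j\le p}(w_i-w_j)^\beta,
\label{eq:pi}
\end{equation}
with $\beta=1$, $a_1=\cdots=a_p=a$ and $a_{p+1}=d/2$.

\section{Conditional law of the residual spectrum}
\label{sec:conditional}

\subsection{Reduction to a spherical integral}

By scaling, take $\tau=1$ throughout this section. The matrix
$C=\frac12\{I_q-(I_q+\Sigma)^{-1}\}$ is positive semidefinite and has the
same rank as $\Sigma$. With $O$ Haar distributed on the orthogonal group
$\mathrm O(q)$, define
\[
\Phi_C(\lambda)=\E\exp\tr\{CO\diag(\lambda)O^\top\},
\qquad\lambda\in\R^q.
\]
For $y_1>\cdots>y_r>0$ and $x\in[0,\infty)^p$, put
\begin{equation}
h_y(x)=\Phi_C(y,x,0_{q-k})\prod_{j\le r}\prod_{i\le p}(y_j-x_i)_+ .
\label{eq:h}
\end{equation}
This function is continuous and symmetric in $x$. The next lemma restates the
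classical eigenvalue density \citep{James1964}.

\begin{lemma}[Conditional density]
\label{lem:density}
Given $(\ell_1,\ldots,\ell_r)=y$ and $T=t$, the density of $w$ with respect
to $\pi_r$ is proportional to $h_y(tw_1,\ldots,tw_p)$.
\end{lemma}

\begin{proof}
The likelihood ratio of $\Sigma$ against $\Sigma=0$ is proportional to
$\exp\tr(CX^\top X)$. Under $\Sigma=0$, the law of $X^\top X$ is orthogonally
invariant. Hence the density of $(\ell_1,\ldots,\ell_k)$ is proportional to
$\Phi_C(\ell)$ times the $k$-variable version of \eqref{eq:white-density}.
Split the Vandermonde product into factors involving $y$ only, $x$ only, and
both. Given $y$, the vector $(\ell_{r+1},\ldots,\ell_k,S_0)$ then has density
proportional to $h_y$ with respect to the law of $\omega$. The conclusion
follows because the direction and the sum of $\omega$ are independent.
\end{proof}

The function $\Phi_C$ is symmetric, convex and nondecreasing. It therefore
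favours dispersed residual spectra, whereas the product in \eqref{eq:h}
favours concentrated ones. We show that the product prevails when
$\rank(C)\le r$.

\subsection{A second-moment bound on the sphere}

\begin{lemma}[Tilted spherical second moment]
\label{lem:sphere}
Let $A$ be a positive-definite $r\times r$ matrix. Suppose that
$(u,u_0)\in\R^r\times\R$ has density proportional to $\exp(-u^\top Au)$ with
respect to the uniform law on the unit sphere. Then
\[
\E(uu^\top)\preceq\tfrac23A^{-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is diagonal. Sign symmetry then makes $\E(uu^\top)$
diagonal, so it suffices to show that $\E(A_{11}u_1^2)\le2/3$. Condition on
$u_2,\ldots,u_r$, write $(u_1,u_0)=\varrho(\sin\theta,\cos\theta)$, and put
$\kappa=A_{11}\varrho^2/2$. Then $A_{11}u_1^2=\kappa(1-\cos2\theta)$, and its
conditional mean is
\[
v(\kappa)=\kappa\{1-\rho(\kappa)\},
\qquad \rho=\mathrm I_1/\mathrm I_0,
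\]
where $\mathrm I_0$ and $\mathrm I_1$ are modified Bessel functions. The
Riccati equation $\rho'=1-\rho/\kappa-\rho^2$ gives
\begin{equation}
v'=1-(1+\rho)v.
\label{eq:Riccati}
\end{equation}

By the power series of the Bessel functions, $2\rho(\kappa)/\kappa$ is the
mean of $1/(j+1)$ under weights proportional to $(\kappa/2)^{2j}/(j!)^2$,
$j\ge0$. These weights have monotone likelihood ratio in $\kappa$, so
$\rho/\kappa$ is nonincreasing. Thus $\kappa\rho'\le\rho$, which by the
Riccati equation reads
\begin{equation}
(1+\rho)v\le2\rho.
\label{eq:Amos}
\end{equation}
This is one of the bounds of \citet{Amos1974}. At any point where $v'\ge0$,
\eqref{eq:Riccati} and \eqref{eq:Amos} give
\[
v\le\frac{\min(1,2\rho)}{1+\rho}\le\frac23 .
\]
Since $v(0)=0$ and $v>0$ elsewhere, the maximum of $v$ on any interval
$[0,\kappa_0]$ is attained at such a point. Hence $v\le2/3$ everywhere.
\end{proof}

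The numerical value matters: the next proof requires a constant no larger
than $1/\sqrt2$.

\subsection{Schur-concavity of the density ratio}

\begin{proposition}[Shape of the conditional density]
\label{prop:Schur}
If $C\succeq0$ and $\rank(C)\le r$, then $h_y$ is nonincreasing and
Schur-concave on $[0,\infty)^p$.
\end{proposition}

\begin{proof}
The case $r=0$ is trivial. Both properties pass to pointwise limits, and
$\Phi_C$ depends only on the spectrum of $C$. We may therefore assume that
$C=\diag(D,0)$, with $D$ positive definite of order $r\ge1$. Outside the cube
$[0,y_r)^p$ the function vanishes. A nonnegative vector weakly majorised by a
point of the cube lies in the cube, so it suffices to work there. Set $x_i=0$
for $p<i\le q-r$.

We first separate the leading eigenvalues from the others. Multiply the first
$r$ rows of $O$ on the left by $D^{1/2}$, and write the resulting
$r\times q$ matrix as
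\[
G=(G_0,g_1,\ldots,g_{q-r}),
\qquad G_0\in\R^{r\times r},\quad g_i\in\R^r.
\]
The law of $G$ is invariant under right multiplication by $\mathrm O(q)$, and
$GG^\top=D$. The matrix $R=G_0G_0^\top=D-\sum_ig_ig_i^\top$ is almost surely
invertible. Invariance under orthogonal transformations of the first $r$
columns shows that $G_0=R^{1/2}U$, where $U$ is Haar distributed on
$\mathrm O(r)$ and independent of $g=(g_1,\ldots,g_{q-r})$. Put
\[
Y_U=U\diag(y)U^\top,
\qquad Z_i=Y_U-x_iI_r\succ0.
\]
The exponent in $\Phi_C$ equals
\[
\tr(Y_UR)+\sum_ix_i\|g_i\|^2=\tr(Y_UD)-\sum_ig_i^\top Z_ig_i .
\]
Consequently
\begin{equation}
h_y(x)=\E_U\bigl\{e^{\tr(Y_UD)}\,W(x)J_U(x)\bigr\},
\label{eq:mixture}
\end{equation}
where
\[
W(x)=\prod_{i\le p}\det Z_i,
\qquad
J_U(x)=\E_g\exp\Bigl(-\sum_ig_i^\top Z_ig_i\Bigr).
\]
It suffices to prove both properties for $WJ_U$ with $U$ fixed. This function
is symmetric because the $g_i$ are exchangeable. Let $\widetilde\E$ denote
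expectation under the law of $g$ tilted by $\exp(-\sum_ig_i^\top Z_ig_i)$.

Next we bound one column at a time. Given $(g_j)_{j\ne i}$, the untilted law
of $(G_0,g_i)$ is right invariant under $\mathrm O(r+1)$, and
\[
G_0G_0^\top+g_ig_i^\top=R_i:=D-\sum_{j\ne i}g_jg_j^\top .
\]
Hence $g_i=R_i^{1/2}u$, where $u$ consists of $r$ coordinates of a uniform
unit vector in $\R^{r+1}$. The tilt multiplies this conditional law by
$\exp(-u^\top R_i^{1/2}Z_iR_i^{1/2}u)$. Lemma~\ref{lem:sphere} gives
\begin{equation}
\widetilde\E\{g_ig_i^\top\mid(g_j)_{j\ne i}\}\preceq\tfrac23Z_i^{-1}.
\label{eq:one-column}
\end{equation}
It follows that
\[
\partial_i\log(WJ_U)=-\tr Z_i^{-1}+\widetilde\E\|g_i\|^2
\le-\tfrac13\tr Z_i^{-1}<0,
\]
which proves monotonicity.

For Schur-concavity, suppose that $p\ge2$ and apply \eqref{eq:one-column}
twice:
\begin{equation}
\widetilde\E(g_1^\top g_2)^2
\le\tfrac23\,\widetilde\E(g_2^\top Z_1^{-1}g_2)
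\le\tfrac49\tr(Z_1^{-1}Z_2^{-1}).
\label{eq:two-columns}
\end{equation}
The rotation
$(g_1,g_2)\mapsto(g_1\cos\theta+g_2\sin\theta,\,
g_2\cos\theta-g_1\sin\theta)$ preserves the untilted law. At $\theta=0$, the
derivative of $g_1^\top g_2$ is $\|g_2\|^2-\|g_1\|^2$, and that of
$-\sum_ig_i^\top Z_ig_i$ is $2(x_1-x_2)g_1^\top g_2$. The expectation of
$g_1^\top g_2\exp(-\sum_ig_i^\top Z_ig_i)$ is constant along the rotation.
Differentiating it gives
\begin{equation}
\widetilde\E(\|g_1\|^2-\|g_2\|^2)
=2(x_1-x_2)\,\widetilde\E(g_1^\top g_2)^2 .
\label{eq:rotation}
\end{equation}
Also $Z_1^{-1}-Z_2^{-1}=(x_1-x_2)Z_1^{-1}Z_2^{-1}$. For $x_1>x_2$ we conclude
from \eqref{eq:two-columns} and \eqref{eq:rotation} that
\[
\frac{(\partial_1-\partial_2)\log(WJ_U)}{x_1-x_2}
=2\,\widetilde\E(g_1^\top g_2)^2-\tr(Z_1^{-1}Z_2^{-1})
\le-\tfrac19\tr(Z_1^{-1}Z_2^{-1})<0 .
\]
Thus $WJ_U$ is Schur-concave, and so is the mixture \eqref{eq:mixture}.
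\end{proof}

\section{A correlation inequality on the simplex}
\label{sec:correlation}

In this section $\pi$ is any law of the form \eqref{eq:pi} with
$\beta\in\{1,2\}$, all $a_i>0$, and $a_1=\cdots=a_p=a$.

\subsection{An operator linking the two orders}

The Jacobian of $\gamma\mapsto s$ is $\det\Gamma=\prod_iw_i$. In the
coordinates $\gamma$, the density of $\pi$ is therefore proportional to
$e^H$, where
\[
H=\sum_{i\le\bar p}a_i\log w_i+\beta\sum_{i<l\le p}\log(w_i-w_l).
\]
Define
\begin{equation}
\cL u=e^{-H}\sum_{j<\bar p}\frac{\partial}{\partial\gamma_j}
\Bigl(e^H\frac{\partial u}{\partial s_j}\Bigr).
\label{eq:L}
\end{equation}
The function $e^H$ vanishes on the faces $\gamma_j=0$, $j<p$. Together with
its first derivatives, it decays exponentially as $\|\gamma\|\to\infty$. Let
$u$ be a polynomial in $w$, and let $f$ be a bounded smooth function of
$\gamma$ with bounded gradient. Integration by parts gives
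\begin{equation}
-\int f\,\cL u\dd\pi
=\sum_{j<\bar p}\int\frac{\partial f}{\partial\gamma_j}\,
\frac{\partial u}{\partial s_j}\dd\pi .
\label{eq:parts}
\end{equation}
The right-hand side is nonnegative if $f$ is ratio-increasing and $u\in\cM$.
Our aim is thus to solve the Poisson equation for $\cL$ within $\cM$.

Put $b=\sum_ia_i+\beta\binom p2$. By \eqref{eq:coordinates},
\begin{equation}
V_j:=\frac{\partial H}{\partial\gamma_j}
=aj+\beta\binom j2-bs_j+\beta F_j,
\qquad
F_j=\sum_{i\le j<l\le p}\frac{w_i}{w_i-w_l}.
\label{eq:V}
\end{equation}
Then $\cL=\cL_1+\cL_2$, where
\begin{align*}
\cL_1u&=\sum_jV_j\frac{\partial u}{\partial s_j}
=\sum_i(a_i-bw_i)\partial_iu
+\beta\sum_{i<l\le p}\frac{w_i\partial_iu-w_l\partial_lu}{w_i-w_l},\\
\cL_2u&=\sum_{j,l}\Gamma_{jl}\frac{\partial^2u}{\partial s_j\partial s_l}
=\sum_iw_i\partial_i^2u-\sum_{i,l}w_iw_l\partial_i\partial_lu .
\end{align*}
Let $\cP_N$ be the finite-dimensional space of restrictions to $\Delta$ of
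polynomials of degree at most $N$ that are symmetric in the first $p$
variables. For such a polynomial, $w_i\partial_iu-w_l\partial_lu$ is
divisible by $w_i-w_l$ when $i<l\le p$. Hence $\cL_1$ and $\cL_2$ preserve
$\cP_N$. Moreover $\cL$ annihilates constants, and Euler's identity gives
\begin{equation}
\cL u+N(N-1+b)u\in\cP_{N-1}
\qquad(u\in\cP_N,\ N\ge1).
\label{eq:triangular}
\end{equation}
All operator exponentials below are matrix exponentials on $\cP_N$.

\subsection{Two operations that preserve the cone}

Define the Bernstein operator by $B_m\phi(w)=\E\phi(K/m)$, where $K$ is
multinomial with $m$ trials and probabilities $w$. The following lemma is
essentially due to \citet{Rinott1973}.

\begin{lemma}[Multinomial sampling]
\label{lem:Bernstein}
If $\phi\in\cM$, then $B_m\phi\in\cM\cap\cP_m$.
\end{lemma}

\begin{proof}
Clearly $B_m\phi\in\cP_m$. Let $K'$ be multinomial with $m-1$ trials and let
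$e_j$ be the $j$th coordinate vector. Then
\[
\frac{\partial B_m\phi}{\partial s_j}=m\,\E\delta(K'),
\qquad
\delta(K')=\phi\Bigl(\frac{K'+e_j}{m}\Bigr)
-\phi\Bigl(\frac{K'+e_{j+1}}{m}\Bigr).
\]
Suppose that $j<p$. The function $\delta$ is nonnegative when
$K'_j\ge K'_{j+1}$ and changes sign when these two counts are exchanged. On
$\Delta^\downarrow$, an outcome with $K'_j\ge K'_{j+1}$ is at least as likely
as the exchanged outcome. Thus $\E\delta(K')\ge0$. If $j=p<\bar p$, then
$\delta\ge0$, because moving mass from coordinate $p+1$ to coordinate $p$
cannot decrease any ordered partial sum of the first $p$ coordinates.
\end{proof}

\begin{lemma}[Repulsive flow]
\label{lem:flow}
For $t\ge0$, the operator $e^{t\cL_1}$ preserves $\cM\cap\cP_N$.
\end{lemma}

\begin{proof}
Let $\Psi_t$ be the flow of $\dot s=V(s)$ on $\Delta^\downarrow$. Since
$V=\Gamma\nabla_sH$ and $\Gamma\succeq0$, the function $H$ is nondecreasing
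along trajectories. Its superlevel sets are compact in $\Delta^\downarrow$,
so the flow exists for all $t\ge0$. For $u\in\cP_N$, the derivative of
$(e^{(t-t')\cL_1}u)\circ\Psi_{t'}$ in $t'$ is zero. Hence
$e^{t\cL_1}u=u\circ\Psi_t$ on $\Delta^\downarrow$.

From \eqref{eq:V},
\[
\partial_iF_j=-\sum_{j<l\le p}\frac{w_l}{(w_i-w_l)^2}\quad(i\le j),
\qquad
\partial_lF_j=\sum_{i\le j}\frac{w_i}{(w_i-w_l)^2}\quad(j<l\le p),
\]
and $\partial_{p+1}F_j=0$. The first expression is nonincreasing in the index
$i$. The second is positive and nonincreasing in the index $l$. Therefore
\[
\frac{\partial V_j}{\partial s_l}
=\beta(\partial_l-\partial_{l+1})F_j\ge0
\qquad(l\ne j).
\]
In the coordinates $s$, the Jacobian of $\Psi_t$ starts from the identity and
solves a linear differential equation whose coefficient matrix has
nonnegative off-diagonal entries. Its entries thus remain nonnegative. By the
chain rule, $u\circ\Psi_t$ has nonnegative $s$-derivatives whenever $u$ does.
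\end{proof}

\subsection{The inequality}

\begin{theorem}[Correlation between the two orders]
\label{thm:correlation}
If $f$ is bounded and ratio-increasing and $\phi\in\cM$, then
\[
\int f\phi\dd\pi\ge\int f\dd\pi\int\phi\dd\pi .
\]
\end{theorem}

\begin{proof}
We have $B_m\phi\to\phi$ uniformly, so by Lemma~\ref{lem:Bernstein} we may
assume that $\phi\in\cM\cap\cP_N$ for some $N$. We may also assume that $f$
is smooth in $\gamma$ with bounded gradient. To see this, average
$f(\gamma+\varepsilon z)$ against a smooth density in $z$ with compact
support in the positive orthant. The averages are ratio-increasing and
converge boundedly almost everywhere as $\varepsilon\downarrow0$.

The operator $B_m$ preserves $\cP_N$. The partial sums of $K/m$ have
covariance $\Gamma/m$, and their central moments of order at least three are
$O(m^{-2})$. Taylor's formula gives
$B_m=\mathrm{Id}+\cL_2/(2m)+O(m^{-2})$ on $\cP_N$. Consequently
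\[
e^{t\cL}=\lim_{m\to\infty}
\bigl(B_me^{\cL_1/(2m)}\bigr)^{\lfloor2mt\rfloor}.
\]
The cone $\cM\cap\cP_N$ is closed, so Lemmas~\ref{lem:Bernstein}
and~\ref{lem:flow} show that $e^{t\cL}$ preserves it.

By \eqref{eq:triangular}, zero is a simple eigenvalue of $\cL$ on $\cP_N$ and
all other eigenvalues are negative. Hence $e^{t\cL}\phi$ converges
exponentially fast to a constant $c$. Since $\cM$ contains all constants,
\[
u=\int_0^\infty(e^{t\cL}\phi-c)\dd t
\]
belongs to $\cM\cap\cP_N$, and $-\cL u=\phi-c$. Applying \eqref{eq:parts} to
the constant function one gives $c=\int\phi\dd\pi$. Applying it to $f$ gives
$\int f(\phi-c)\dd\pi\ge0$.
\end{proof}

\section{Finite-sample dominance}
\label{sec:dominance}

\subsection{The least-favourable law}

\begin{theorem}[Dominance with unknown residual variance]
\label{thm:main}
In the Gaussian experiment of Section~\ref{sec:framework}, let $d\ge0$ and
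$0\le r<\min(n,q)$, and let $f$ be bounded and ratio-increasing.
\begin{enumerate}
\item[(i)] For every $\tau>0$ and every $\Sigma\succeq0$ of rank at most $r$,
\[
\E_{\tau,\Sigma}\{f(w)\mid\ell_1,\ldots,\ell_r,T\}\le\int f\dd\pi_r
\quad\text{almost surely}.
\]
\item[(ii)] If $\Sigma=\theta\tau\diag(I_r,0)$ and $\theta\to\infty$, the law
of $w$ converges weakly to $\pi_r$.
\item[(iii)] For every $\tau>0$ and every $\Sigma\succeq0$, of any rank,
$\E_{\tau,\Sigma}f(w)\ge\E_{1,0}f(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, take $\tau=1$. For (i), put $h(w)=h_y(tw_1,\ldots,tw_p)$.
Proposition~\ref{prop:Schur} and \eqref{eq:Schur-to-M} show that $-h\in\cM$.
By Lemma~\ref{lem:density} and Theorem~\ref{thm:correlation}, the conditional
expectation is
\[
\frac{\int fh\dd\pi_r}{\int h\dd\pi_r}\le\int f\dd\pi_r .
\]

For (ii), write $XX^\top=(1+\theta)X_1X_1^\top+X_2X_2^\top$, where $X_1$ and
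$X_2$ are independent standard normal matrices with $r$ and $q-r$ columns.
Let the columns of $Q$, chosen as a function of $X_1$, be an orthonormal
basis of the orthogonal complement of its range. Block inversion gives
\[
(I_n+XX^\top)^{-1}\longrightarrow
Q(I_{n-r}+Q^\top X_2X_2^\top Q)^{-1}Q^\top
\]
almost surely. Hence $\ell_{r+1},\ldots,\ell_k$ converge to the squared
singular values of $Q^\top X_2$, which is a standard normal
$(n-r)\times(q-r)$ matrix independent of $S_0$.

For (iii), regard $f(w)$ as a ratio-increasing function of the full vector
\eqref{eq:w} formed with $r=0$. Given its total, this vector has density
proportional to $\Phi_C$ with respect to $\pi_0$, by
Lemma~\ref{lem:density}. The function $\Phi_C$ is nondecreasing, symmetric
and convex, hence Schur-convex. The claim follows from
\eqref{eq:Schur-to-M} and Theorem~\ref{thm:correlation}.
\end{proof}

Part (ii) is the limit considered by \citet{SheenaTakemura2007}. Part (i)
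turns it into a bound over the whole null hypothesis.

\begin{corollary}[Exact size]
\label{cor:size}
Let $S$ be a lower semicontinuous ratio-increasing statistic. For every real
$c$,
\begin{equation}
\sup_{\tau>0,\ \Sigma\succeq0,\ \rank(\Sigma)\le r}
\Pr\nolimits_{\tau,\Sigma}\{S(w)>c\}=\pi_r\{S>c\}.
\label{eq:size}
\end{equation}
The rejection probability is smallest at $\Sigma=0$. In particular, for
$r=0$ the test is unbiased.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f=\mathbf 1_{\{S>c\}}$. Since $\{S>c\}$ is
open, part (ii) and the portmanteau theorem show that the bound in part (i)
is the supremum.
\end{proof}

For $r=d=0$, the last assertion extends the unbiasedness of the
likelihood-ratio sphericity test \citep{Gleser1966} to this whole class of
statistics.

\subsection{Strengthened interlacing}

\begin{corollary}[Monotone shrinkage]
\label{cor:coupling}
If $\rank(\Sigma)\le r$, then $(\ell_{r+1},\ldots,\ell_k)$ and
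$(\omega_1,\ldots,\omega_p)$ can be coupled so that \eqref{eq:coupling} holds
almost surely.
\end{corollary}

\begin{proof}
The law of $X$ does not depend on $d$. Apply Theorem~\ref{thm:main}(i) to a
bounded continuous nondecreasing function of
$(\gamma_1,\ldots,\gamma_{p-1},\gamma_p+\log d)$, take expectations, and let
$d\to\infty$. Since $S_0/d\to\tau$ and $\omega_{p+1}/d\to1$ in probability,
the vector
\[
(\ell_{r+1}/\ell_{r+2},\ldots,\ell_{k-1}/\ell_k,\ \ell_k/\tau)
\]
is stochastically smaller, in the coordinatewise order, than
$(\omega_1/\omega_2,\ldots,\omega_{p-1}/\omega_p,\omega_p)$. Stochastically
ordered vectors admit an almost surely ordered coupling
\citep{Strassen1965}, and this ordering is \eqref{eq:coupling}.
\end{proof}

The corresponding statement in the limiting experiment refines the isotropic
comparison of \citet{Concordet2026}, which gives only nonnegativity of the
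differences below. A standard Gaussian symmetric matrix has independent
entries on and above the diagonal, with variances $1$ and $1/2$ respectively.
Eigenvalues are listed in decreasing order.

\begin{corollary}[Gaps along rank transitions]
Let $Y$ and $Y'$ be standard Gaussian symmetric matrices of orders $q$ and
$q-r$, and let $M\succeq0$ have rank at most $r$. The spectra can be coupled
so that $\lambda_j(Y')-\lambda_{r+j}(Y+M)$ is nonnegative and nonincreasing
in $j$.
\end{corollary}

\begin{proof}
Take $\tau=1$ and $\Sigma=(2/n)^{1/2}M$, and let $n\to\infty$. By the central
limit theorem, the vectors with entries $(n/2)^{1/2}\log(\ell_j/n)$ and
$(n/2)^{1/2}\log(\omega_j/n)$ converge in law to the spectra of $Y+M$ and
$Y'$. The couplings of Corollary~\ref{cor:coupling} are therefore tight on
this scale, and their defining inequalities pass to any weak limit.
\end{proof}

\begin{remark}[Complex observations]
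Theorem~\ref{thm:main} also holds for circularly symmetric complex Gaussian
data, with the complex white reference law. The Vandermonde product is then
squared, so $\beta=2$ and $W^2$ replaces $W$ in \eqref{eq:mixture}.
Lemma~\ref{lem:sphere} holds with constant one, because $A_{11}|u_1|^2$ is
conditionally a standard exponential variable truncated from above. Identity
\eqref{eq:rotation} holds with $\operatorname{Re}(g_1^*g_2)$ in place of
$g_1^\top g_2$. The constants $-1/3$ and $-1/9$ in the proof of
Proposition~\ref{prop:Schur} become $-1$ and $0$, and the rest of the
argument is unchanged.
\end{remark}

\section{Applications}
\label{sec:applications}

\subsection{Likelihood-ratio tests in covariance-component models}

For $r<r'\le q$, let $\Lambda_{r,r'}$ be twice the log-likelihood ratio for
testing $\rank(\Sigma)\le r$ against $\rank(\Sigma)\le r'$, with
$\Sigma\succeq0$ and $\tau$ unknown under both hypotheses. The choice $r'=q$
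gives \eqref{eq:hypotheses}. We assume that $d>0$, or $n\ge q$, or $r'<n$, so
that the likelihood is bounded. Put
\[
\nu=n(q-r)+d,
\qquad
\psi(z)=(z-1-\log z)\mathbf 1_{\{z>1\}}.
\]

\begin{proposition}[Exact calibration of the likelihood ratio]
\label{prop:LR}
We have
\begin{equation}
\Lambda_{r,r'}=\sup_{\eta>0}\Bigl\{
n\sum_{j\le\min(r'-r,\,p)}\psi(\nu\eta w_j/n)-\nu(\eta-1-\log\eta)\Bigr\}.
\label{eq:LR}
\end{equation}
This function of $w$ is lower semicontinuous and ratio-increasing. Its law
under $\pi_r$ is therefore exactly least favourable in the sense of
\eqref{eq:size}, in particular in model \eqref{eq:component-model}.
\end{proposition}

\begin{proof}
Fix $\tau$ and a rank bound $i\ge r$. By von Neumann's trace inequality, the
likelihood is maximised by a covariance with the eigenvectors of $X^\top X$.
Its eigenvalues are $\max(\tau,\ell_j/n)$ for $j\le i$ and $\tau$ otherwise.
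Up to a constant, minus twice the resulting log-likelihood is
\[
Q_i(\tau)=(nq+d)\log\tau+\frac{S_0+\sum_j\ell_j}{\tau}
-n\sum_{j\le i}\psi\Bigl(\frac{\ell_j}{n\tau}\Bigr).
\]
Compare it with
\[
\widetilde Q_i(\tau)=\nu\log\tau+\frac T\tau
-n\sum_{r<j\le i}\psi\Bigl(\frac{\ell_j}{n\tau}\Bigr).
\]
Differentiation gives
\[
\tau^2\widetilde Q_i'=\nu\tau-T+\sum_{r<j\le i}(\ell_j-n\tau)_+,
\qquad
\tau^2Q_i'=\tau^2\widetilde Q_i'+\sum_{j\le r}(n\tau-\ell_j)_+ .
\]
Both expressions are nondecreasing in $\tau$. At $\tau_*=\ell_{r+1}/n$, both
equal $\nu\tau_*-T$ for every $i\ge r$.

If this common value is nonpositive, all the infima may be taken over
$\tau\ge\tau_*$, where neither $Q_i$ nor $\widetilde Q_i$ depends on $i$.
Otherwise they may be taken over $\tau\le\tau_*$, where $Q_i-\widetilde Q_i$
depends on neither $i$ nor $\tau$. In both cases
\[
\Lambda_{r,r'}=\inf Q_r-\inf Q_{r'}
=\inf\widetilde Q_r-\inf\widetilde Q_{r'}.
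\]
The function $\widetilde Q_r$ is minimised at $T/\nu$, and the substitution
$\eta=T/(\nu\tau)$ gives \eqref{eq:LR}.

Since $\psi$ is convex and nondecreasing, the expression in braces has
nonnegative derivatives in all the $s_j$. It is thus continuous and
ratio-increasing for each $\eta$. Its supremum is lower semicontinuous and
ratio-increasing, and Corollary~\ref{cor:size} applies.
\end{proof}

\subsection{Tests for the number of principal components}

Let $d=0$, $n\ge q$ and $p=q-r\ge2$. Then $\Lambda_{r,q}=-n\log U_r$, where
\[
U_r=\frac{\prod_{j>r}\ell_j}{\bigl(p^{-1}\sum_{j>r}\ell_j\bigr)^p}
\]
is the Bartlett--Lawley criterion.

\begin{corollary}[Exact size of the Bartlett--Lawley test]
For every $c$,
\[
\sup_{H_0}\Pr(U_r<c)=\Pr\Bigl(\prod_{j=1}^{p-1}\xi_j<c\Bigr),
\qquad
\xi_j\sim\operatorname{Beta}\Bigl(\frac{n-r-j}{2},\ \frac j2+\frac jp\Bigr),
\]
where the $\xi_j$ are independent.
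\end{corollary}

\begin{proof}
Under $\pi_r$, the variable $U_r$ is the sphericity criterion in dimension
$p$ with $n-r$ degrees of freedom. Its moments
\citep[Section~8.3]{Muirhead1982} agree with those of the beta product by
Gauss's multiplication formula. Apply Proposition~\ref{prop:LR}.
\end{proof}

For equality of the two smallest eigenvalues, the least-favourable law of
$-(n-q+1)\log U_{q-2}$ is thus exactly $\chi^2_2$. This case also shows why
the degrees of freedom must be reduced. Using a reference Wishart matrix with
$n$ rather than $n-r$ degrees of freedom is conservative for increasing
functions of the roots when $\tau$ is known. Here it changes the size from
$\alpha$ to $\alpha^{(n-r-1)/(n-1)}$. For $n=21$, $q=12$ and $\alpha=0.05$,
that size is $0.224$.

Corollary~\ref{cor:size} applies equally to
\[
\frac{\ell_{r+1}}{\sum_{j>r}\ell_j},
\qquad
\frac{\sum_{j>r}\ell_j^2}{(\sum_{j>r}\ell_j)^2},
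\qquad
\frac{\ell_{r+1}}{\ell_{r+2}},
\qquad
\frac{\ell_{r+1}}{\operatorname{median}(\ell_{r+1},\ldots,\ell_k)},
\]
whenever $r\le k-2$, including when $q>n$. The second is the residual version
of the statistic of \citet{John1971}. Each can be calibrated by simulating
one $(n-r)\times(q-r)$ standard normal matrix per replication. Since
\eqref{eq:size} is an identity, any approximation to the reference tail
probability approximates the size with the same error, however $n$, $q$ and
$r$ vary.

\subsection{Sequential selection of the rank}

For $0\le j<k$, define the largest-root statistic and its p-value by
\[
t_j=\frac{\ell_{j+1}}{S_0+\sum_{i>j}\ell_i},
\qquad
P_j=\pi_j\{w:w_1\ge t_j\}.
\]
Fix $\alpha\in(0,1)$. Let $\widehat r$ be the first $j$ with $P_j>\alpha$,
and put $\widehat r=k$ if there is none.

\begin{corollary}[Geometric bound on overestimation]
If $\rank(\Sigma)=r_0$, then
$\Pr(P_j\le\alpha\mid P_0,\ldots,P_{j-1})\le\alpha$ almost surely for
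$r_0\le j<k$. Consequently
\[
\Pr(\widehat r\ge r_0+i)\le\alpha^i,\qquad i\ge1.
\]
\end{corollary}

\begin{proof}
The indicator of $\{P_j\le\alpha\}$ is ratio-increasing and has $\pi_j$-mean
at most $\alpha$. The earlier p-values are functions of
$\ell_1,\ldots,\ell_j$ and $S_0+\sum_{i>j}\ell_i$. Apply
Theorem~\ref{thm:main}(i) with $r=j$, and multiply the conditional bounds for
$j=r_0,\ldots,r_0+i-1$. If $r_0+i>k$, the event is empty.
\end{proof}

Penalised likelihood criteria, such as those of \citet{WaxKailath1985}, can
be treated in the same way. With a deterministic penalty, selecting a rank
above $r$ requires
\[
\max_{r'>r}\{\Lambda_{r,r'}-\operatorname{pen}(r')+\operatorname{pen}(r)\}
\ge0,
\]
where the maximum is over candidate ranks with bounded likelihood. The
left-hand side is ratio-increasing. Under $H_0$, the probability of this
event is therefore at most its probability under $\pi_r$.

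\section{Discussion}
\label{sec:discussion}

When a Gaussian residual covariance is known up to scale, the strong-signal
law is least favourable at every sample size for the ratio-increasing tests
considered here. Lower strata, local rank transitions and all intermediate
signal strengths are covered by one inequality. No localisation assumption or
preliminary estimate of the rank is needed. Of the two parts of the proof,
only Proposition~\ref{prop:Schur} uses the rank constraint.
Theorem~\ref{thm:correlation} is a property of the white ensemble and applies
to any continuous tilt with the required monotonicity.

The results have three limits. They use orthogonal invariance after
whitening, so they do not cover general residual structures or the arbitrary
anisotropic operators of \citet{Concordet2026}. They use Gaussian signal
components; a deterministic low-rank mean leads to a rectangular spherical
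integral, for which we have not proved the analogue of
Proposition~\ref{prop:Schur}. Finally, statistics formed from ratios of
eigenvalue gaps are in general not ratio-increasing, and we make no claim
about their size.

\end{document}
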